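# Boxed In: Tight Bounds for Boosting Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is commonly applied to rules that test whether each feature lies in a given range. The expressive power of such rules is measured by the $\gamma$-VC dimension, the largest number of points that can be labeled arbitrarily while a weak learner keeps an edge of $\gamma$. For axis-parallel rectangles in $\mathbb R^d$, the known upper and lower bounds differ by a factor of $\log^{d/2}(1/\gamma)$. We close this gap for every fixed $d\ge2$ by showing that the $\gamma$-VC dimension is $\Theta(\gamma^{-1}\log^{d-1/2}(1/\gamma))$. The main step is a tight lower bound on the metric entropy of multivariate distribution functions, which we obtain from the first two moments of a Riesz product with random signs. The same construction determines the minimax rate of regression under bounded Hardy–Krause variation and the optimal size of coresets for rectangles. It also settles Tusnády's discrepancy problem and the small ball problem for the Brownian sheet in every fixed dimension.

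## 1 Introduction

Many successful predictors for tabular data are weighted sums of axis-parallel rectangles. Each leaf of a decision tree is a rectangle, so boosted trees have this form (Chen and Guestrin, 2016). Rule ensembles (Friedman and Popescu, 2008) and the highly adaptive lasso (Benkeser and van der Laan, 2016) fit such sums directly while limiting their total weight.

A single rectangle is a very simple classifier, but a vote over rectangles can fit any labeling of distinct points. What limits a boosting algorithm is the *edge* $\gamma$, the correlation with the labels that its weak learner can guarantee. Alon et al. (2023) introduced the $\gamma$-VC dimension to measure how quickly the set of learnable tasks grows as the edge shrinks. More recently, da Cunha et al. (2026) showed that this parameter governs the sample complexity of weak-to-strong learning, up to a constant-factor change in $\gamma$.

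For rectangles in $\mathbb R^d$, da Cunha et al. proved that the $\gamma$-VC dimension is $O(\gamma^{-1}\log^{d-1/2}(1/\gamma))$ and $\Omega(\gamma^{-1}\log^{(d-1)/2}(1/\gamma))$. The power of $1/\gamma$ does not depend on $d$, so the effect of the dimension on the growth rate lies entirely in the exponent of the logarithm. Our goal is to determine this exponent.

### 1.1 Our Contributions

We first prove that there are $\exp(\Omega(\epsilon^{-1}\log^{d-1/2}(1/\epsilon)))$ distribution functions on $[0,1]^d$ with pairwise $L_2$ distances at least $\epsilon$ (Theorem 2.2). This matches the known upper bound, and the proof is elementary.

We then turn these functions into a large shattered set. This gives our main result, a tight bound on the $\gamma$-VC dimension of rectangles (Theorem 3.1).

Finally, we derive tight lower bounds for regression, coresets, discrepancy, and the Brownian sheet (Section 4). Table 1 compares our bounds with the best previously stated ones that we know of. In every row, the matching upper bound was already known.

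| Quantity | Form | Previous lower bound on $a$ | Tight value of $a$ |
|---|---|---|---|
| $\gamma$-VC dimension | $\gamma^{-1}\log^a(1/\gamma)$ | $(d-1)/2$ | $d-1/2$ |
| Metric entropy | $\epsilon^{-1}\log^a(1/\epsilon)$ | $d-1+\eta_d$ | $d-1/2$ |
| Minimax risk | $n^{-2/3}\log^a n$ | $(2d-2)/3$ | $(2d-1)/3$ |
| Discrepancy | $\log^a n$ | $d-1$ | $d-1/2$ |
| Small ball exponent | $\epsilon^{-2}\log^a(1/\epsilon)$ | $2d-2+2\eta_d$ | $2d-1$ |

*Table 1: Exponents of the logarithm for $d\ge3$. Here $\eta_d$ is a small positive constant.*

### 1.2 Related Work

The closest work is that of da Cunha et al. (2026), whose Theorems 1.6 and 1.7 are the bounds quoted above. Alon et al. (2023) observed that low discrepancy implies low $\gamma$-VC dimension. Determining the discrepancy of rectangles is known as Tusnády's problem. Nikolov (2017) proved an upper bound of $O(\log^{d-1/2}n)$, and Matoušek et al. (2020) proved a lower bound of $\Omega(\log^{d-1}n)$.

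Blei et al. (2007) bounded the metric entropy of distribution functions by relating it to small ball probabilities of the Brownian sheet. For these probabilities, Talagrand (1994) settled $d=2$, and Dunker et al. (1999) proved the upper bound on the exponent for all $d$. The gain $\eta_d$ is due to Bilyk and Lacey (2008) and Bilyk et al. (2008). In statistics, Fang et al. (2021) bounded the risk of least squares under Hardy–Krause variation constraints and left a logarithmic gap for $d\ge3$.

Several of our tools come from this literature. Dyadic boxes of a fixed volume go back to Roth (1954), and Riesz products over them were used by Halász (1981) and, in trigonometric form, by Temlyakov (1995). Our test functions follow Talagrand (1994). The small ball lower bounds above rely on inequalities that hold for *every* choice of coefficients, and the sharp inequality of this kind is a long-standing conjecture for $d\ge3$. Our approach differs in that it only needs *random* signs. These can be handled by a second moment calculation of the kind used for multiplicative cascades (Kahane and Peyrière, 1976).

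To pass from entropy to shattering, we use a theorem of Rudelson and Vershynin (2006). Applied to the earlier entropy bounds, this step would already give the case $d=2$ of our main result, and the exponent $d-1+\eta_d$ for $d\ge3$. The new construction is what yields $d-1/2$ in all dimensions.

### 1.3 Model

Fix $d\ge2$. All constants, including those in asymptotic notation, may depend on $d$ and on nothing else. Logarithms are natural unless a base is shown. For $t\in(0,1]$, define
$$H(t)=\frac1t\log^{d-1/2}\frac2t .$$

A *rectangle* $B\subseteq\mathbb R^d$ is a product of closed bounded intervals. Let $\mathcal R_d$ be the class of classifiers $2\cdot\mathbf 1_B-1$, where $B$ is a rectangle.

**Definition 1.1** (Alon et al., 2023). A finite set $P$ is *$\gamma$-shattered* by a class $\mathcal B$ if, for every labeling $y\in\{\pm1\}^P$ and every distribution $\mu$ on $P$, some $b\in\mathcal B$ satisfies $\mathbb E_{p\sim\mu}[y(p)b(p)]\ge\gamma$. The *$\gamma$-VC dimension* $\mathrm{VC}_\gamma(\mathcal B)$ is the largest size of such a set.

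Our question is:

> *How fast does $\mathrm{VC}_\gamma(\mathcal R_d)$ grow as the edge $\gamma$ tends to zero?*

We use two classes of real-valued functions. The class $\mathcal F$ of *ensembles* consists of all finite sums $\sum_jw_j\mathbf 1_{B_j}$ over rectangles with $\sum_j|w_j|\le1$. The class $\mathcal D$ of *distribution functions* consists of the functions $z\mapsto\nu(\{x:x\le z\})$, where $\nu$ is a nonnegative measure on $[0,1]^d$ of mass at most one. Inequalities between vectors are coordinatewise.

Let $X_m=\{0,\frac1m,\dots,\frac{m-1}m\}^d$, and let $\mathcal D_m\subseteq\mathcal D$ correspond to the measures supported on $X_m$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_m$ for the inner product and $L_2$ norm under the uniform distribution on this grid. Functions in $\mathcal D_m$ are constant on grid cells, so their distances in $\|\cdot\|_m$ and in $L_2([0,1]^d)$ agree. For vectors, $|u|$ is the Euclidean norm.

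## 2 Metric Entropy

A natural way to build many distribution functions is to perturb the uniform density inside many boxes, with one sign for each box. Stronger perturbations give functions that are farther apart. The difficulty is to make the perturbations strong while keeping the total mass bounded.

### 2.1 Construction

Fix integers $h\ge d^2$ and $k\ge2h/d+2$, and work on the grid $X_q$ with $q=2^k$. A *dyadic interval of level $j$* is the set of grid coordinates in $[a2^{-j},(a+1)2^{-j})$, for an integer $0\le a<2^j$.

A *shape* is an integer vector $r$ with $0\le r_i\le2h/d$ and $\sum_ir_i=h$. A *box of shape $r$* is a product of dyadic intervals of levels $r_1,\dots,r_d$. The $2^h$ boxes of any one shape partition the grid. Let $\mathcal Q$ be the set of boxes of all shapes, and let $N=|\mathcal Q|=\Theta(2^hh^{d-1})$.

For example, if $d=2$ and $h=4$, there are five shapes, ranging from thin vertical strips to thin horizontal strips. There are $N=80$ boxes, and every point lies in five of them.

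For a dyadic interval $I$, the Haar function $\chi_I$ is $+1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. For a box $R=\prod_iI_i$, let $\chi_R(x)=\prod_i\chi_{I_i}(x_i)$. Given signs $\alpha\in\{\pm1\}^{\mathcal Q}$, define the positive density
$$\rho_\alpha(x)=\prod_{R\in\mathcal Q}\bigl(1+\beta\alpha_R\chi_R(x)\bigr),\qquad \beta=\tfrac12(h+1)^{-(d-2)/2}.\tag{1}$$

With random signs, the additive perturbation $1+\beta\sum_R\alpha_R\chi_R$ has bounded $L_1$ norm only when $\beta=O(h^{-(d-1)/2})$. The product allows $\beta$ to be larger by a factor of $\sqrt h$, which is the factor we need.

### 2.2 Lower Bound

The following lemma says that, after a suitable projection, the distribution function of $\rho_\alpha$ has constant correlation with $\alpha$.

**Lemma 2.1** (Proof in Appendix A). *There is a constant $\kappa>0$ such that the following holds for all $h,k$ as above. There are orthonormal functions $(e_R)_{R\in\mathcal Q}$ on $X_q$, a number $\tau=\Theta(2^{-h}\sqrt h)$, and functions $F_\alpha\in\mathcal D_q$ whose coefficient vectors $u(\alpha)=(\langle F_\alpha,e_R\rangle)_{R\in\mathcal Q}$ satisfy*
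$$|u(\alpha)|\le\tau\ \text{ for every }\alpha,\qquad \mathbb E[\alpha\cdot u(\alpha)]\ge\kappa\tau\sqrt N\ \text{ for uniformly random }\alpha.$$

*Proof sketch.* By independence, $\rho_\alpha$ has expected mass one, and $\mathbb E[\alpha_R\rho_\alpha]=\beta\chi_R$. This gives the correlation. To bound the norm, note that $\mathbb E[\rho_\alpha(x)\rho_\alpha(y)]$ differs from one by at most $e^{\beta^2J}-1$, where $J$ counts the boxes containing both $x$ and $y$. Suppose the two points lie in a common box and share $\Delta$ further leading binary digits. The probability of this decays roughly like $2^{-\Delta}$, whereas $\beta^2J\le(\Delta+1)/4$. The resulting series converges, with a bound independent of $h$. ∎

A small set of vectors cannot be this well correlated with random signs. Many of the functions $F_\alpha$ must therefore be far apart.

**Theorem 2.2** (Proof in Appendix B). *There is a constant $c>0$ such that, for all sufficiently small $\epsilon$ and all $m$ with $m^d\ge\epsilon^{-5/2}$, the class $\mathcal D_m$ contains at least $\exp(cH(\epsilon))$ functions with pairwise distances at least $\epsilon$ in $\|\cdot\|_m$.*

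Theorem 2.2 matches the following upper bound, so the $L_2$ metric entropy of $\mathcal D$ is $\Theta(H(\epsilon))$ as $\epsilon\to0$.

**Proposition 2.3** (Blei et al., 2007). *For $\epsilon\in(0,1]$, the class $\mathcal D$ can be covered by $\exp(O(H(\epsilon)))$ balls of radius $\epsilon$ in $L_2([0,1]^d)$.*

Blei et al. work with probability measures. This makes no difference, because placing the missing mass at $(1,\dots,1)$ changes a distribution function only on a null set.

## 3 The $\gamma$-VC Dimension

Theorem 2.2 provides functions that differ on average, whereas Definition 1.1 requires control of every point in a set. To connect the two, let $s(t)$ be the largest size of a set $P\subseteq\mathbb R^d$ with the following property:
$$\text{for every }y\in\{\pm1\}^P\text{, some }f\in\mathcal F\text{ has }y(p)f(p)\ge t\text{ for all }p\in P.\tag{2}$$

**Theorem 3.1** (Proof in Appendix C). *For every fixed $d\ge2$ and all $\gamma\in(0,1]$,*
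$$\mathrm{VC}_\gamma(\mathcal R_d)=\Theta\left(\frac1\gamma\log^{d-1/2}\frac2\gamma\right).$$
*Moreover, $s(t)=\Theta(H(t))$ for all sufficiently small $t$.*

*Proof sketch.* The upper bound is that of da Cunha et al. (2026). For the lower bound, the general comparison between entropy and shattering loses a logarithmic factor, which we cannot afford. However, placing two copies of a set side by side shows that $s(t/2)\ge2s(t)$. Under this regularity condition, the theorem of Rudelson and Vershynin loses only constants, so Theorem 2.2 gives $s(t)=\Omega(H(t))$. Finally, on a finite set, every ensemble divided by $2d+1$ is a convex combination of classifiers in $\mathcal R_d$. ∎

Every labeling of a $\gamma$-shattered set satisfies the weak learning assumption. By the usual no-free-lunch argument, any learner that relies only on an edge of $\gamma$ for rectangles therefore needs $\Omega(H(\gamma))$ examples to reach a small constant error.

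## 4 Applications

### 4.1 Regression

Suppose we observe $f(x)+\xi_x$ at each of the $n=m^d$ points $x\in X_m$, where the $\xi_x$ are independent standard Gaussians. The minimax risk of a class $\mathcal C$ is $\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_m^2$.

**Theorem 4.1** (Proof in Appendix D). *Let $\mathcal C$ be a class of functions on $X_m$ with $\mathcal D_m\subseteq\mathcal C\subseteq2^d(\mathcal D_m-\mathcal D_m)$. For sufficiently large $n$, the minimax risk of $\mathcal C$ is $\Theta(n^{-2/3}\log^{(2d-1)/3}n)$.*

The theorem covers the ensembles $\mathcal F$, because on the grid a rectangle is a signed sum of at most $2^d$ indicators $\mathbf 1\{z\ge x\}$. It also covers distribution functions of signed measures with total variation at most one. These form the unit ball of the Hardy–Krause variation norm, the class underlying the highly adaptive lasso. In particular, the rate that Fang et al. (2021) proved for least squares is optimal, including its logarithmic factor.

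### 4.2 Coresets and Discrepancy

An *$\epsilon$-coreset* of a finite set $P$ is a weighted subset of $P$ whose weight in every rectangle $B$ is within $\epsilon$ of $|P\cap B|/|P|$. The *discrepancy* of $P$ is $\min_{y\in\{\pm1\}^P}\max_B|\sum_{p\in P\cap B}y(p)|$.

**Theorem 4.2** (Proof in Appendix E). *For all sufficiently large $n$, some set of $n$ points in $\mathbb R^d$ has discrepancy $\Omega(\log^{d-1/2}n)$. For all sufficiently small $\epsilon$, there is a set in $\mathbb R^d$ whose $\epsilon$-coresets all have size $\Omega(H(\epsilon))$, even if arbitrary real weights are allowed.*

The first bound matches Nikolov (2017). The second matches the unweighted coresets obtained from his bound by repeated halving (Matoušek et al., 1993).

### 4.3 The Brownian Sheet

The Brownian sheet $W$ is the continuous centered Gaussian process on $[0,1]^d$ with covariance $\mathbb E[W(x)W(z)]=\prod_i\min(x_i,z_i)$.

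**Theorem 4.3** (Proof in Appendix F). *As $\epsilon\to0$,*
$$-\log\Pr\Bigl(\sup_x|W(x)|\le\epsilon\Bigr)=\Theta\bigl(\epsilon^{-2}\log^{2d-1}(1/\epsilon)\bigr).$$

## 5 Discussion

Our bounds treat the dimension as fixed, and their constants deteriorate quickly with $d$. It remains open how the $\gamma$-VC dimension behaves when $d$ grows with $\log(1/\gamma)$. The shattered sets are also not explicit. It would be useful to know whether a random point set contains a large subset that attains the bound.

Our argument concerns typical signs. It does not prove the small ball *inequality* for arbitrary Haar coefficients, and it gives no new bound on the star discrepancy of point sets with respect to Lebesgue measure. Similarly, Theorem 4.2 concerns subsets of the data, and summaries that may introduce new points could be smaller.

Finally, many practical methods replace indicators by products of hinge functions. The density (1) can be integrated more than once, so it is a natural candidate for proving tight lower bounds for these smoother ensembles.

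## Appendix A: Proof of Lemma 2.1

Let $S$ be the number of shapes, so that $N=2^hS$. Clearly $S\le(h+1)^{d-1}$. Any integers $r_1,\dots,r_{d-1}\in[h/d,\,h/d+h/d^2]$ extend to a shape, because the remaining coordinate then lies in $[h/d^2,h/d]$. Hence $S\ge\lfloor h/d^2\rfloor^{d-1}$, and $S=\Theta(h^{d-1})$. Define
$$\tau=4^{-d}\beta\,2^{-3h/2}\sqrt N=4^{-d}\beta\,2^{-h}\sqrt S=\Theta(2^{-h}\sqrt h).$$

**Test functions.** Let $I$ be a dyadic interval of level at most $k-2$, so that its number of points $\ell$ is divisible by four. Let $\psi_I$ take the values $-1,+1,+1,-1$ on the four quarters of $I$ and vanish elsewhere. It is the difference of the Haar functions of the two halves of $I$. Distinct intervals have distinct halves and Haar functions are orthogonal, so the functions $\psi_I$ are orthogonal.

Define
$$\Phi_I(x)=\frac4\ell\sum_{z\ge x}\psi_I(z),$$
where the sum is over grid coordinates. This function vanishes outside $I$. It is a tent of height one on the left half of $I$, with values summing to $\ell/4$, and the negative of that tent on the right half. Therefore $|\Phi_I|\le1$, $\sum_x\Phi_I(x)=0$, and $\sum_x\Phi_I(x)\chi_I(x)=\ell/2$.

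For $R\in\mathcal Q$, define $\psi_R$ and $\Phi_R$ by taking products over the coordinates. The box $R$ contains a $2^{-h}$ fraction of the grid. Hence the functions $e_R=2^{h/2}\psi_R$ are orthonormal, and
$$|\Phi_R|\le\mathbf 1_R,\qquad\langle\Phi_R,1\rangle=0,\qquad\langle\Phi_R,\chi_R\rangle=2^{-d-h}.\tag{3}$$

Let $G_\alpha(z)=q^{-d}\sum_{x\le z}\rho_\alpha(x)$. This is the distribution function of a measure on $X_q$ with mass $Z=\langle\rho_\alpha,1\rangle$. Exchanging the sums over $x$ and $z$ gives
$$v_R:=\langle G_\alpha,e_R\rangle=4^{-d}2^{-h/2}\langle\rho_\alpha,\Phi_R\rangle.\tag{4}$$

**First moment.** Because the signs are independent, Equation (1) implies
$$\mathbb E\rho_\alpha(x)=1,\qquad\mathbb E[\alpha_R\rho_\alpha(x)]=\beta\chi_R(x),$$
$$\mathbb E[\rho_\alpha(x)\rho_\alpha(y)]=K(x,y):=\prod_{R\in\mathcal Q}\bigl(1+\beta^2\chi_R(x)\chi_R(y)\bigr).$$
In particular, $\mathbb EZ=1$. By (3) and (4),
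$$\mathbb E[\alpha\cdot v]=N\cdot4^{-d}2^{-h/2}\cdot\beta\,2^{-d-h}=2^{-d}\tau\sqrt N.\tag{5}$$

**Second moment.** Let $x,y$ be independent uniform grid points, and let $J=J(x,y)$ be the number of boxes in $\mathcal Q$ that contain both. Exactly $J$ factors of $K(x,y)$ differ from one, so
$$|K(x,y)-1|\le(1+\beta^2)^J-1\le\beta^2Je^{\beta^2J}.$$
Fix a box $R$ of shape $r$. Since $\Phi_R$ has mean zero and $\Pr(x,y\in R)=4^{-h}$,
$$\begin{aligned}\mathbb E_\alpha\langle\rho_\alpha,\Phi_R\rangle^2&=\mathbb E_{x,y}\bigl[\Phi_R(x)\Phi_R(y)\,(K(x,y)-1)\bigr]\\&\le\beta^24^{-h}\,\mathbb E_{x,y}\bigl[Je^{\beta^2J}\,\big|\,x,y\in R\bigr].\end{aligned}\tag{6}$$

We now show that the conditional expectation is bounded by a constant. Write each coordinate with $k$ binary digits, and let $D_i$ be the length of the longest common prefix of $x_i$ and $y_i$. Given $x,y\in R$, the variables $\Delta_i=D_i-r_i$ are nonnegative and independent, and $\Pr(\Delta_i=j)\le2^{-j}$. Let $\Delta=\sum_i\Delta_i$.

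At most one box of a given shape $r'$ contains both points, and such a box exists only if $r'\le D$. In that case the nonnegative integers $D_i-r'_i$ sum to $\sum_iD_i-h=\Delta$. Each coordinate of $r'$ thus has at most $\min(\Delta+1,h+1)$ possible values, and the first $d-1$ coordinates determine the last. It follows that
$$J\le(\Delta+1)^{d-1}\qquad\text{and}\qquad J\le(\Delta+1)(h+1)^{d-2}.$$
By the choice of $\beta$, the second bound gives $\beta^2J\le(\Delta+1)/4$. Hence, for a constant $C_0$,
$$Je^{\beta^2J}\le(\Delta+1)^{d-1}e^{(\Delta+1)/4}\le C_0e^{\Delta/2}.$$
Because $\sqrt e<2$, we obtain
$$\mathbb E\bigl[Je^{\beta^2J}\,\big|\,x,y\in R\bigr]\le C_0\Bigl(\sum_{j\ge0}(\sqrt e/2)^j\Bigr)^d=:C_1<\infty.$$
Substituting into (6), summing over $R$, and using (4) gives
$$\mathbb E|v|^2\le N\cdot16^{-d}2^{-h}\cdot C_1\beta^24^{-h}=C_1\tau^2.\tag{7}$$

**Normalization.** For a constant $T\ge1$, let $E$ be the event that $Z\le T$ and $|v|\le T\tau$. Since $Z\ge0$, Markov's inequality gives $\Pr(\neg E)\le1/T+C_1/T^2$. By Cauchy–Schwarz and (7),
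$$\mathbb E\bigl[|\alpha\cdot v|\,\mathbf 1_{\neg E}\bigr]\le\sqrt N\,\mathbb E\bigl[|v|\,\mathbf 1_{\neg E}\bigr]\le\tau\sqrt N\sqrt{C_1\Pr(\neg E)}.$$
Choose $T$, depending only on $d$, so that the right side is at most $2^{-d-1}\tau\sqrt N$.

Set $F_\alpha=G_\alpha/T$ when $E$ holds, and $F_\alpha=0$ otherwise. Then $F_\alpha\in\mathcal D_q$, and $u(\alpha)=v\mathbf 1_E/T$ has norm at most $\tau$. By (5), $\mathbb E[\alpha\cdot u(\alpha)]\ge\kappa\tau\sqrt N$ with $\kappa=2^{-d-1}/T$. ∎

## Appendix B: Proof of Theorem 2.2

In the setting of Lemma 2.1, let $U$ be a maximal subset of $\{u(\alpha)\}_\alpha$ with pairwise distances at least $\kappa\tau/2$. Every $u(\alpha)$ is within $\kappa\tau/2$ of $U$, and $|\alpha|=\sqrt N$. All vectors in $U$ have norm at most $\tau$, so the maximal inequality for Rademacher sums gives
$$\kappa\tau\sqrt N\le\frac{\kappa\tau}2\sqrt N+\mathbb E\max_{w\in U}\alpha\cdot w\le\frac{\kappa\tau}2\sqrt N+\tau\sqrt{2\log|U|}.$$
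Therefore $\log|U|\ge\kappa^2N/8$. Choose one function $F_\alpha$ for each vector in $U$. By Bessel's inequality, these functions have pairwise distances at least $\kappa\tau/2$ in $\|\cdot\|_q$.

Now let $q=2^k$ be the largest power of two that is at most $m$. Multiplication by $q/m$ preserves the coordinatewise order and maps $X_q$ onto a subgrid containing at least a $2^{-d}$ fraction of $X_m$. Moving the measures by this map gives functions in $\mathcal D_m$ with pairwise distances at least
$$2^{-d/2}\kappa\tau/2\ge c_12^{-h}\sqrt h,$$
where $c_1>0$ is a constant.

Choose the largest integer $h$ with $c_12^{-h}\sqrt h\ge\epsilon$. Then $h=(1+o(1))\log_2(1/\epsilon)$ and $2^h=\Theta(\sqrt h/\epsilon)$. For small $\epsilon$, we have $h\ge d^2$ and
$$k\ge\frac5{2d}\log_2\frac1\epsilon-1\ge\frac{2h}d+2,$$
so Lemma 2.1 applies. Finally, $N=\Theta(2^hh^{d-1})=\Theta(H(\epsilon))$. ∎

## Appendix C: Proof of Theorem 3.1

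We use two published results.

**Proposition C.1** (Nikolov, 2017). *Every set of $n\ge2$ points in $\mathbb R^d$ has discrepancy $O(\log^{d-1/2}n)$ with respect to rectangles.*

For a class $\mathcal G$ of real functions, let $v(\mathcal G,t)$ be the largest size of a set $P$ that admits a function $\theta:P\to\mathbb R$ with the following property. For every $P_+\subseteq P$, some $f\in\mathcal G$ satisfies $f\ge\theta+t$ on $P_+$ and $f\le\theta$ on $P\setminus P_+$. Let $D(\mathcal G,t)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the largest number of functions in $\mathcal G$ with pairwise $L_2(\mu)$ distances at least $t$.

**Proposition C.2** (Rudelson and Vershynin, 2006, Theorem 1.3, with regularity parameter $4$). *There are absolute constants $c,C>0$ such that, if $v(\mathcal G,4t)\le v(\mathcal G,t)/2$ for all $t>0$, then $D(\mathcal G,t)\le C\,v(\mathcal G,ct)$ for all $t>0$.*

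**Upper bounds.** We include the argument for completeness. Let $P$ be $\gamma$-shattered with $|P|=n\ge2$. Apply Definition 1.1 to the uniform distribution and to the labeling $y$ from Proposition C.1. Some rectangle $B$ then satisfies
$$\gamma n\le2\sum_{p\in P\cap B}y(p)-\sum_{p\in P}y(p)=O(\log^{d-1/2}n).$$
The right side is $O(\sqrt n)$, so $n=O(\gamma^{-2})$. Substituting this into the logarithm gives $n=O(H(\gamma))$. The same argument applied to (2) gives $s(t)=O(H(t))$.

**Regularity.** We first check that $v(\mathcal F,2t)=s(t)$. If $P$ satisfies (2), then $\theta=-t$ shows that $v(\mathcal F,2t)\ge|P|$. Conversely, suppose that $P$ and $\theta$ witness $v(\mathcal F,2t)$. For a labeling $y$, let $f_y$ be the function corresponding to $P_+=\{p:y(p)=1\}$. Then $(f_y-f_{-y})/2$ belongs to $\mathcal F$ and satisfies (2).

Next, let $P$ satisfy (2), and let $B_0$ be a rectangle containing $P$. By intersecting every rectangle with $B_0$, we may assume that the ensembles in (2) vanish outside $B_0$. Translate $B_0$ and $P$ so that the two copies of $B_0$ are disjoint. Given a labeling of both copies of $P$, take one ensemble for each copy and average them. The result lies in $\mathcal F$ and has margin $t/2$ at every point. Thus $s(t/2)\ge2s(t)$ for all $t>0$. Since $s$ is nonincreasing, Proposition C.2 applies to $\mathcal F$.

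**Lower bound on $s$.** On the grid $X_m$, a function in $\mathcal D_m$ equals $\sum_x\nu(\{x\})\mathbf 1_{\prod_i[x_i,1]}$, which is an ensemble. Theorem 2.2 with $m$ large therefore gives $D(\mathcal F,\epsilon)=\Omega(H(\epsilon))$. By Proposition C.2, $s(c\epsilon/2)=\Omega(H(\epsilon))$. Hence $s(t)=\Omega(H(t))$ for all sufficiently small $t$.

**From ensembles to classifiers.** Fix a finite set $P$, and let $\mathcal K$ be the convex hull of the restrictions of $\mathcal R_d$ to $P$. The set $\mathcal K$ contains the constants $1$ and $-1$, and hence also $0$ and every indicator $\mathbf 1_B$.

Group the points of $P\setminus B$ by the first coordinate in which they leave $B$ and the side on which they leave. This partitions $P\setminus B$ into $2d$ possibly empty sets of the form $P\cap B_j$, where each $B_j$ is a rectangle. On $P$, we thus have
$$-\mathbf 1_B=-1+\sum_{j=1}^{2d}\mathbf 1_{B_j}\in(2d+1)\mathcal K.$$
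By convexity, the restriction of every ensemble lies in $(2d+1)\mathcal K$.

Suppose that $P$ satisfies (2) with $t=(2d+1)\gamma$. For every labeling $y$, some $g\in\mathcal K$ has $y(p)g(p)\ge\gamma$ at every point. Under any distribution on $P$, one of the classifiers in this convex combination has correlation at least $\gamma$ with $y$. Therefore
$$\mathrm{VC}_\gamma(\mathcal R_d)\ge s((2d+1)\gamma)=\Omega(H(\gamma))$$
for all $\gamma$ below a constant. For larger $\gamma$, it suffices that a single point is $\gamma$-shattered. ∎

## Appendix D: Proof of Theorem 4.1

By Proposition 2.3, there is a constant $C$ such that $\mathcal D_m$ has an $\epsilon$-net in $\|\cdot\|_m$ of size at most $\exp(CH(\epsilon))$, for all $m$ and all $\epsilon\in(0,1]$. Set
$$\epsilon=a\,n^{-1/3}\log^{(2d-1)/6}n$$
for a constant $a\in(0,1]$ to be chosen. For large $n$, we have $n\ge\epsilon^{-5/2}$ and $\frac14\log n\le\log(2/\epsilon)\le\log n$. The latter implies
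$$a^3H(\epsilon)\le n\epsilon^2\le4^da^3H(\epsilon).\tag{8}$$

**Lower bound.** Take the family of at least $\exp(cH(\epsilon))$ functions from Theorem 2.2, and let $M=\max(1,2C/c)$. For large $n$, we have $M\epsilon\le1$ and $H(M\epsilon)\le H(\epsilon)/M$. The family is therefore covered by $\exp(cH(\epsilon)/2)$ balls of radius $M\epsilon$. One of these balls contains a subfamily $\mathcal P$ with $\log|\mathcal P|\ge cH(\epsilon)/2$.

For $f,g\in\mathcal P$, the Kullback–Leibler divergence between the laws of the observations is $n\|f-g\|_m^2/2\le2M^2n\epsilon^2$. By (8), we can choose $a$ so that this is at most $\frac14\log|\mathcal P|$. For large $n$, Fano's inequality then shows that every procedure misidentifies a uniformly random member of $\mathcal P$ with probability at least $1/2$. An estimate at distance less than $\epsilon/2$ from the truth would identify it, so the minimax risk is at least $\epsilon^2/8$.

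**Upper bound.** Since $\mathcal C\subseteq2^d(\mathcal D_m-\mathcal D_m)$, it has an $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|=O(H(\epsilon))$. Let $\hat f$ be the least squares fit in $\mathcal N$, and let $f_0\in\mathcal N$ be within $\epsilon$ of $f$. Let $V$ be the maximum of $\sqrt n\,|\langle\xi,g-f_0\rangle|/\|g-f_0\|_m$ over $g\in\mathcal N\setminus\{f_0\}$. Each term is the absolute value of a standard Gaussian, so $\mathbb EV^2=O(H(\epsilon))$. The optimality of $\hat f$ gives
$$\|\hat f-f\|_m^2\le\epsilon^2+2\langle\xi,\hat f-f_0\rangle\le\epsilon^2+\frac{2V}{\sqrt n}\bigl(\|\hat f-f\|_m+\epsilon\bigr).$$
Thus $\|\hat f-f\|_m^2=O(\epsilon^2+V^2/n)$, whose expectation is $O(\epsilon^2)$ by (8). ∎

## Appendix E: Proof of Theorem 4.2

Let $P$ satisfy (2), and let $w\in\mathbb R^P$. Choose an ensemble $f$ for the labeling given by the signs of $w$. Because the coefficients of $f$ have total absolute value at most one,
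$$t\sum_{p\in P}|w(p)|\le\sum_{p\in P}w(p)f(p)\le\max_B\Bigl|\sum_{p\in P\cap B}w(p)\Bigr|.\tag{9}$$

For discrepancy, set $t=a\,n^{-1}\log^{d-1/2}n$. By Theorem 3.1, $s(t)\ge n$ when $a$ is a sufficiently small constant and $n$ is large. Property (2) passes to subsets, so it holds for some set of exactly $n$ points. By (9), this set has discrepancy at least $tn=a\log^{d-1/2}n$.

For coresets, take $t=3\epsilon$ and $|P|=s(t)=\Omega(H(\epsilon))$. Suppose that weights $\lambda$ are supported on at most half of $P$. Then $w(p)=1/|P|-\lambda(p)$ satisfies $\sum_p|w(p)|\ge1/2$. By (9), some rectangle has error at least $3\epsilon/2$, so $\lambda$ is not an $\epsilon$-coreset. ∎

## Appendix F: Proof of Theorem 4.3

The bound $-\log\Pr(\sup|W|\le\epsilon)=O(\epsilon^{-2}\log^{2d-1}(1/\epsilon))$ is due to Dunker et al. (1999). We prove the reverse bound using Lemma 2.1, with any admissible $k$.

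Let $(\xi_z)_{z\in X_q}$ be independent standard Gaussians, and define $\Gamma(f)=q^{-d/2}\sum_z\xi_zf(z)$. Then $\mathbb E[\Gamma(f)\Gamma(f')]=\langle f,f'\rangle$. Comparing covariances shows that the process $Y(x)=\Gamma(\mathbf 1\{\cdot\ge x\})$, for $x\in X_q$, has the same law as $W(1-x_1,\dots,1-x_d)$. Each $F_\alpha$ is a nonnegative combination of these indicators with total weight at most one. Hence $|\Gamma(F_\alpha)|\le\max_x|Y(x)|$.

Let $g_R=\Gamma(e_R)$, so that $g$ is a standard Gaussian vector in $\mathbb R^N$. The vector $(\Gamma(F_\alpha))_\alpha$ is the sum of $(g\cdot u(\alpha))_\alpha$ and an independent Gaussian vector. By the inequality of Anderson (1955), shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Writing $\phi(g)=\max_\alpha|g\cdot u(\alpha)|$, we obtain, for every $\delta>0$,
$$\Pr(\sup|W|\le\delta)\le\Pr(\phi(g)\le\delta).$$

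The function $\phi$ is convex, homogeneous, and $\tau$-Lipschitz. Conditioning on the signs of $g$ and applying Jensen's inequality gives
$$\mathbb E\phi(g)\ge\sqrt{2/\pi}\;\mathbb E_\alpha\phi(\alpha)\ge\tfrac34\kappa\tau\sqrt N.$$
Let $\delta_h=\kappa\tau\sqrt N/4=\Theta(2^{-h/2}h^{d/2})$. Gaussian concentration yields
$$\Pr(\sup|W|\le\delta_h)\le\exp\left(-\frac{(\kappa\tau\sqrt N/2)^2}{2\tau^2}\right)=\exp(-\kappa^2N/8).$$
For small $\epsilon$, take the largest $h$ with $\delta_h\ge\epsilon$. Then $h=\Theta(\log(1/\epsilon))$ and $2^h=\Theta(h^d/\epsilon^2)$. Therefore $N=\Theta(2^hh^{d-1})=\Theta(\epsilon^{-2}\log^{2d-1}(1/\epsilon))$, which completes the proof. ∎
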